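# Scalability Limits of Cooperative Online Learning in Bounded-Degree Networks

Claude

*Autonomous unpublished manuscript*

***Abstract*—Edge devices that exchange inference tasks must learn a good assignment online while respecting local constraints such as energy balance. This form of cooperation is advocated because it should scale, yet its known guarantees deteriorate as the network grows. This article determines when guarantees independent of the network size are possible. We consider bounded-degree networks whose nodes have adversarial concave utilities and convex constraints on nearby decisions. All functions are Lipschitz and are revealed after each slot, and some fixed decision is assumed to satisfy every constraint. With a controller, we obtain $\mathcal O(\sqrt T)$ regret averaged over the nodes and $\mathcal O(T^{3/4})$ violation at every node in $T$ slots, on every such network. When the dimension of the local decisions is unrestricted, we prove that the exponent $3/4$ is optimal, although a single learner achieves $1/2$, and that the optimal exponent for trees and planar networks is $2/3$. Without a controller, when messages travel a bounded number of hops per slot, regret and violation can be made uniformly sublinear over a family of networks if and only if the family contains no small-set expanders. This characterization holds already for the energy-balanced exchange of tasks that cannot be dropped.**

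***Index Terms*—Constrained online learning, cooperative inferences, expander graphs, local algorithms, scalability.**

## NOMENCLATURE

| Symbol | Meaning |
|---|---|
| $I$, $\Delta$, $T$ | Number of nodes, degree bound, and number of slots. |
| $\mathcal B(i,r)$ | Nodes within $r$ hops of node $i$. |
| $\mathcal N_i$, $k$ | The set $\mathcal B(i,2)$ and its size bound $k=1+\Delta^2$. |
| $\boldsymbol x_{it}\in\mathcal X_i$ | Decision of node $i$ in slot $t$. |
| $f_{it}$, $g_{it}$ | Utility and constraint of node $i$ in slot $t$. |
| $\mathcal R_T$, $\mathcal V_T$ | Regret per node and violation of the worst node. |
| $w_{jt}$ | Priority of the constraint of node $j$. |
| $\boldsymbol z_b$ | Prescient decision for block $b$. |

## I. INTRODUCTION

Cameras, robots, and wearables increasingly run machine learning models on the data that they collect. A device that lacks the energy or the right model for a task can hand it to a neighbor. Since every new device brings resources as well as demand, such cooperation promises a service whose quality does not depend on the size of the deployment.

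### A. Background and Motivation

Li, Prasad, and Iosifidis [1] formulated this exchange as a constrained online convex optimization (COCO) problem. Assignments are chosen before the loads, accuracies, and energy costs are known, and neighboring nodes must spend similar amounts of energy. Their algorithm has sublinear regret and violation under adversarial perturbations. They motivate it by arguing that flat architectures scale, whereas hierarchical ones do not.

Their analysis leaves this argument open. The algorithm runs at an edge controller (EC) that observes the entire network, and its bounds grow polynomially with the number of nodes $I$. Better single-learner algorithms do not remove the difficulty. Applied to the whole network, the method of Sinha and Vaze [6] bounds the violation by $\mathcal O(\sqrt{IT}\ln T)$, which says nothing once $I\ge T$.

Two questions follow. Can every node be protected when the network is arbitrarily large compared with the horizon? If so, is the controller needed?

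### B. Methodology and Contributions

We answer both questions for bounded-degree networks with local, convex, Lipschitz constraints. As in [1], the functions are observed after each slot, and the benchmark is a fixed decision that is feasible in every slot. Strict feasibility is not required. The contributions, summarized in Table I, are as follows.

1) We design a policy with $\mathcal O(\sqrt T)$ regret averaged over the nodes and $\mathcal O(T^{3/4})$ violation at every node. The constants depend only on the degree bound, and the EC intervenes once every $\lceil\sqrt T\rceil$ slots.
2) We construct networks of degree four on which every policy, even with a controller and no utility to optimize, has violation $\Omega(T^{3/4}/\sqrt{\ln T})$. On trees and planar networks, the optimal violation is $\Theta(T^{2/3})$, with or without a controller. These two lower bounds use local decisions whose dimension grows with $T$.
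3) We prove that the controller can be dispensed with exactly when the networks contain no small-set expanders. The negative direction holds in the task-exchange model of [1] without task dropping, even with time-invariant parameters.

**TABLE I.** Worst-node violation, uniformly in the network size, for fixed $\Delta\ge4$ and unrestricted local dimension. All upper bounds come with $\mathcal O(\sqrt T)$ regret per node.

| Networks | With controller | Without controller |
|---|---|---|
| Grids, unit-disk graphs | $\Omega(\sqrt T)$, $\mathcal O(\sqrt{T\ln T})$ | Same |
| Trees, planar graphs | $\Theta(T^{2/3})$ | Same |
| All | $\Omega(T^{3/4}/\sqrt{\ln T})$, $\mathcal O(T^{3/4})$ | $\Theta(T)$ |

*1) Article Organization:* Section II reviews earlier work. Sections III and IV give the model and the objectives. Section V presents the policies, Section VI establishes their limits, and Section VII concludes. All proofs are in the Appendix.

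## II. RELATED WORK

### A. Constrained Online Learning

Benchmarks that are feasible only on average are unattainable in general [3], which explains the use of per-slot feasibility. The pair of $\mathcal O(\sqrt T)$ regret and $\mathcal O(T^{3/4})$ violation appears in [4] for fixed constraints and in [5] for adversarial ones. Sinha and Vaze [6] reduced the violation to $\mathcal O(\sqrt T\ln T)$ and proved an $\Omega(\sqrt T)$ lower bound in high dimension. Later work treats stochastic constraints [7], noisy observations [8], and low-dimensional decisions [9].

Our Algorithm 1 combines the exponential weights of [6] with squared violations, a metric studied in [10]. Our main point is different: once the bound must hold at every node of an arbitrarily large network, the older exponent $3/4$ cannot be improved.

### B. Online Learning in Networks

Distributed algorithms are known for pairwise constraints [11], [12] and for more general couplings [13], [14]. Their guarantees depend on the number of agents. Lin et al. [15] exploit locality for strongly convex interaction costs with predictions. To our knowledge, no earlier work determines the optimal size-independent violation, or the topologies on which it is sublinear.

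### C. Approachability

Mannor, Perchet, and Stoltz [16] approach a target in an unknown vector game at the average rate $T^{-1/4}$. They run a scalar learner in blocks and compare each block with a response computed afterward. Algorithm 2 uses this scheme. We run it separately at every node, with one response shared by the network, which removes the dependence on $I$. The response resembles the prescient assignment of [1].

### D. Local Algorithms and Graph Geometry

Averaging local solutions, and proving impossibility with locally indistinguishable instances, are established techniques for offline linear programs [17], [18]. The geometric condition that we obtain is Yu's Property A [19]. Its equivalence with the absence of small-set expanders and with random fragmentation is explained by Elek [20], building on Romero, Wrochna, and Živný [21] and Sako [22]. We show that this condition characterizes learning without a controller.

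## III. SYSTEM MODEL

### A. Notation

Vectors are bold, $\|\cdot\|$ is the Euclidean norm, and $[a]_+=\max\{a,0\}$. We write $\nabla$ for a subgradient or supergradient selected by a fixed local rule, $\nabla_i$ for its block belonging to node $i$, and $\Pi_i$ for projection onto $\mathcal X_i$. The number of links between disjoint node sets is $e(\cdot,\cdot)$. Unless stated otherwise, hidden constants depend only on $\Delta$.

### B. Network and Node Model

The network is a finite undirected graph $\mathcal G=(\mathcal I,\mathcal E)$ with degrees at most $\Delta\ge2$. Thus $|\mathcal B(i,r)|\le\Delta^{r+1}$ and $|\mathcal N_i|\le k$. In slot $t$, each node $i$ chooses $\boldsymbol x_{it}\in\mathcal X_i$ and then observes its functions $f_{it}$ and $g_{it}$. With $\mathcal X=\prod_i\mathcal X_i$, we assume the following.

- **A1.** Each $\mathcal X_i$ is a compact convex set of diameter at most one, in any finite dimension.
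- **A2.** The utility $f_{it}$ is concave in $\boldsymbol x_i$. The constraint $g_{it}$ is convex and depends only on the decisions in $\mathcal N_i$. Both have (super- or sub)gradients of norm at most one throughout $\mathcal X$.
- **A3.** The set $\mathcal X_T=\{\boldsymbol x\in\mathcal X: g_{it}(\boldsymbol x)\le0\ \forall i,\ \forall t\le T\}$ is nonempty.

A sequence of functions satisfying A2 and A3 is *admissible*. These assumptions imply $g_{it}\le\sqrt k$ on $\mathcal X$.

### C. Task Exchange

In the *task-exchange model* [1], node $i$ has $\beta_{it}$ tasks, each with computing load $p_{it}$ and data size $s_{it}$. It sends a fraction $x_{ij}\ge0$ of them to each $j\in\mathcal B(i,1)$, with $\sum_jx_{ij}=1$. Its energy is

$$v_{it}(\boldsymbol x)=\sum_{j\in\mathcal B(i,1)\setminus\{i\}}e^x_{ijt}s_{it}\beta_{it}x_{ij}+\sum_{j\in\mathcal B(i,1)}e^c_{it}p_{jt}\beta_{jt}x_{ji},\tag{1}$$

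where $e^x$ and $e^c$ are the unit transmission and computing energies. For known thresholds $\varepsilon^{th}_{ij}\ge0$, energy balance is expressed by

$$g_{it}(\boldsymbol x)=\max_{j:\{i,j\}\in\mathcal E}\big(v_{it}(\boldsymbol x)-v_{jt}(\boldsymbol x)-\varepsilon^{th}_{ij}\big).\tag{2}$$

The utility of [1], which combines accuracy, delay, and energy, is a sum of concave terms, one for each source node. We take the parameters in (1) to lie in $[0,1]$ and the utility coefficients to be bounded. Then A1 and A2 hold after a rescaling that does not depend on $I$. Admission control, which [1] also mentions, is discussed in Section V-C.

## IV. PROBLEM STATEMENT AND BENCHMARK

We measure the regret per node and the violation of the worst node:

$$\mathcal R_T=\max_{\boldsymbol x^\star\in\mathcal X_T}\frac1I\sum_{t=1}^T\sum_{i\in\mathcal I}\big(f_{it}(\boldsymbol x_i^\star)-f_{it}(\boldsymbol x_{it})\big),\qquad \mathcal V_T=\max_{j\in\mathcal I}\sum_{t=1}^T[g_{jt}(\boldsymbol x_t)]_+.\tag{3}$$

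Utility is a shared objective, so we average it. A constraint protects a particular device, so we take the maximum. Our lower bounds remain valid when the positive parts in (3) are removed, so that slack can offset violation as it does in [1].

Policies know $T$, the graph, and the sets $\mathcal X_i$, and may use shared randomness. A *controller policy* may use all past functions. A *flat policy* has $c$ rounds of neighbor-to-neighbor messages after each slot, with $c$ independent of the network. Messages have unrestricted size. The decision $\boldsymbol x_{it}$ of a flat policy therefore depends only on the random seed and the past functions in $\mathcal B(i,c(t-1))$.

Let $\mathcal F$ be a family of networks with degrees at most $\Delta$. A class of policies *scales on* $\mathcal F$ if there is a function $B(T)=o(T)$ such that, for every $\mathcal G\in\mathcal F$ and every $T$, some policy in the class ensures $\mathbb E\mathcal R_T\le B(T)$ and $\mathbb E\mathcal V_T\le B(T)$ on all admissible sequences.

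## V. LEARNING POLICIES

The policies below are deterministic, and their guarantees hold on every admissible sequence.

### A. Learning Without a Controller

In local task assignment (LTA), the priority of a constraint grows exponentially with its squared violations. Each node divides its step by the total priority of the constraints in which it appears.

**Algorithm 1 LTA**

1: **Initialize:** $\hat{\boldsymbol x}_1\in\mathcal X$, $w_{j0}=1$, $\eta=\sqrt{k/T}$.

2: **for** $t=1,\dots,T$ **do**

3: Each node $j$ sets $h_{jt}=[g_{jt}(\hat{\boldsymbol x}_t)]_+$ and $w_{jt}=w_{j,t-1}\exp\big(h_{jt}^2/(4k)\big)$.

4: Each node $i$ computes
$$W_{it}=\sum_{j\in\mathcal N_i}w_{jt},\qquad \boldsymbol d_{it}=-\eta\nabla f_{it}(\hat{\boldsymbol x}_{it})+\frac12\sum_{j\in\mathcal N_i}w_{jt}h_{jt}\nabla_ig_{jt}(\hat{\boldsymbol x}_t).$$

5: Each node $i$ sets $\hat{\boldsymbol x}_{i,t+1}=\Pi_i(\hat{\boldsymbol x}_{it}-\boldsymbol d_{it}/W_{it})$.

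6: **end for**

LTA is flat with $c=4$. Call $\mathcal S\subseteq\mathcal I$ *closed* if every node $j$ whose constraints are not all identically zero has either $\mathcal N_j\subseteq\mathcal S$ or $\mathcal N_j\cap\mathcal S=\emptyset$.

**Lemma 1:** For every closed $\mathcal S$ and every $\boldsymbol x^\star\in\mathcal X_T$,

$$\sum_t\sum_{i\in\mathcal S}\big(f_{it}(\boldsymbol x_i^\star)-f_{it}(\hat{\boldsymbol x}_{it})\big)\le2|\mathcal S|\sqrt{kT},\qquad\sum_{j\in\mathcal S}w_{jT}\le6|\mathcal S|\sqrt T.\tag{4}$$

In particular, $\sum_th_{jt}\le\sqrt{4kT\ln(6|\mathcal S|\sqrt T)}$ for every $j\in\mathcal S$.

Small closed sets can be created by ignoring a few constraints. Call $\mathcal G$ *$(\epsilon,M)$-fragile* if there is a random set $\mathcal Z\subseteq\mathcal I$ that contains each node with probability at most $\epsilon$ and whose removal always leaves components of at most $M$ nodes. For each value of $\mathcal Z$, *averaged LTA* simulates a copy of LTA in which $g_{jt}$ is replaced by zero whenever $\mathcal N_j\cap\mathcal Z\ne\emptyset$. It applies the average $\boldsymbol x_t=\mathbb E_{\mathcal Z}\,\hat{\boldsymbol x}_t^{\mathcal Z}$.

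**Theorem 1:** Under A1–A3, LTA and averaged LTA have $\mathcal R_T\le2\sqrt{kT}$. Moreover:

1) LTA has $\mathcal V_T\le\sqrt{4kT\ln(6I_T\sqrt T)}$, where $I_T=\max_j|\mathcal B(j,4T)|\le I$.
2) On an $(\epsilon,M)$-fragile network, averaged LTA has
$$\mathcal V_T\le k^{3/2}\epsilon T+\sqrt{4kT\ln(6M\sqrt T)}.\tag{5}$$
3) On trees, planar graphs, and graphs excluding any fixed minor, averaged LTA achieves $\mathcal V_T=\mathcal O(T^{2/3})$. The constant also depends on the excluded minor.

A bounded-degree unit-disk graph has $I_T=\mathcal O(T^2)$, because a disk of radius $4T$ is covered by $\mathcal O(T^2)$ cells whose nodes form cliques. For this wireless model, LTA therefore has violation $\mathcal O(\sqrt{T\ln T})$.

### B. Learning With a Controller

On a general network, (4) shows that very few constraints reach a high priority. We protect those few by switching, in their vicinity, to a safer sequence $\boldsymbol y_t$. Let $r=\lceil T^{1/3}\rceil$ and $\mathcal A_t=\{j:w_{j,t-r}\ge6T\Delta^{r+2}\}$, with $\mathcal A_t=\emptyset$ for $t\le r$. Define

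$$\alpha_{it}=\min\Big\{1,\Big[1-\frac{\operatorname{dist}(i,\mathcal A_t)-2}{r}\Big]_+\Big\},\qquad \boldsymbol x_{it}=(1-\alpha_{it})\hat{\boldsymbol x}_{it}+\alpha_{it}\boldsymbol y_{it}.\tag{6}$$

The distance to the empty set is infinite. LTA continues to run on its own iterates.

**Lemma 2:** If $\boldsymbol y_1,\dots,\boldsymbol y_T\in\mathcal X$ has violation at most $B$, then (6) has $\mathcal R_T\le(2\sqrt k+1)\sqrt T$ and $\mathcal V_T\le B+\mathcal O(T^{2/3})$.

Controller-assisted task assignment (CTA) supplies the sequence $\boldsymbol y_t$. Write $g^+_{jt}=[g_{jt}]_+$.

**Algorithm 2 CTA**

1: **Initialize:** $\boldsymbol y_1\in\mathcal X$, $m=\lceil\sqrt T\rceil$, $\nu=\sqrt{2\ln k/m^3}$. Split the slots into at most $m$ consecutive blocks of at most $m$ slots.

2: **for** each block $b$ **do**

3: Node $i$ forms the distribution $\rho_{ijb}\propto\exp\big(\nu\sum_{b'<b}\theta_{ijb'}\big)$ on $j\in\mathcal N_i$.

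4: In each slot $t$ of the block, node $i$ applies (6), updates LTA, and sets
$$\boldsymbol y_{i,t+1}=\Pi_i\Big(\boldsymbol y_{it}-m^{-1/2}\sum_{j\in\mathcal N_i}\rho_{ijb}\nabla_ig^+_{jt}(\boldsymbol y_t)\Big).$$

5: The EC finds any $\boldsymbol z_b\in\mathcal X$ that satisfies all constraints of the block.

6: Node $i$ computes $\theta_{ijb}=\sum_{t\in b}\langle\nabla_ig^+_{jt}(\boldsymbol y_t),\,\boldsymbol y_{it}-\boldsymbol z_{ib}\rangle$ for $j\in\mathcal N_i$.

7: **end for**

### C. Performance Analysis and Implementation Aspects

**Theorem 2:** Under A1–A3, on every network with degrees at most $\Delta$, CTA ensures

$$\mathcal R_T\le(2\sqrt k+1)\sqrt T,\qquad\mathcal V_T=\mathcal O(T^{3/4}).$$

The prescient point $\boldsymbol z_b$ divides the responsibility for each violation among the nodes involved. Node $i$ then needs only to keep its own shares $\theta_{ijb}$ small, and it has at most $k$ of them. The EC solves one convex feasibility problem per block and never sees the utilities.

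If a decision in $\mathcal X_T$ is known in advance, it can serve as $\boldsymbol y_t$. Rule (6) is then flat, because the delay of $r$ slots lets an alarm travel $r+1$ hops. Lemma 2 gives violation $\mathcal O(T^{2/3})$ on every bounded-degree network. Admission control provides such a decision, namely rejecting everything, at the cost of denying service in a few regions.

Finally, in averaged LTA, a node needs one copy for each possible component containing it, and one for the case that it is removed. This number is bounded in terms of $M$ and $\Delta$, but it can be large. We do not claim that this variant is computationally efficient.

## VI. PERFORMANCE LIMITS

### A. Optimal Violation Rates

**Theorem 3:** Let $K,m$ be positive integers with $Km\le T$. In each case below, there are a network and decision sets of dimension $\mathcal O(T)$ satisfying A1 such that every randomized controller policy has

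$$\mathbb E\max_j\sum_{t=1}^Tg_{jt}(\boldsymbol x_t)\ge c_0K\sqrt m$$

on some admissible sequence with affine constraints and zero utilities. Here $c_0>0$ is an absolute constant.

1) If $m\ge K^2$, the network is a binary tree with $4^K-1$ nodes.
2) If $K\ge2$ and $m\ge K\ln^2K$, the network has degree four and $(4\lceil\sqrt{20K}\rceil)^K$ nodes.

**Corollary 1:** Fix $\Delta\ge4$, allow arbitrary local dimension, and let $T$ be sufficiently large.

1) The minimax violation over trees, and over planar networks, is $\Theta(T^{2/3})$ for both flat and controller policies.
2) The minimax violation of controller policies over networks with at most $I\ge3$ nodes equals
$$\min\big\{\sqrt{T\ln(IT)},\ T^{3/4}\big\}$$
up to a factor $\mathcal O(\sqrt{\ln T})$. Over networks of all sizes, it lies between $\Omega(T^{3/4}/\sqrt{\ln T})$ and $\mathcal O(T^{3/4})$.

Both constructions have $K$ phases of $m$ slots. In each phase, a new commodity appears and must be routed to nodes that absorb it. Absorbing requires predicting coin flips, so only the benchmark can do it, and each node can afford to do so in only one phase. A random part of the network is then retired. The benchmark sends the commodity to that part, whereas the learner cannot tell which nodes will survive.

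The distance that the commodity must travel limits the number of phases. It is about $K$ in the tree. In the second network, one hop moves in $K$ directions at once, and the distance is only about $\sqrt K$. Random retirement follows the idea of load-balancing lower bounds [23], and the use of a fresh coordinate in each slot is as in [6].

### B. When the Controller Is Needed

A nonempty set $\mathcal H\subseteq\mathcal I$ is a *$(\gamma,M)$-expander* if

$$e(\mathcal S,\mathcal H\setminus\mathcal S)\ge\gamma|\mathcal S|\quad\text{for every }\mathcal S\subseteq\mathcal H\text{ with }|\mathcal S|\le M.$$

A family *contains small-set expanders* if there is $\gamma>0$ such that, for every $M$, some member has a $(\gamma,M)$-expander.

**Theorem 4:** For a family $\mathcal F$ of networks with degrees at most $\Delta$, the following are equivalent.

1) Flat policies scale on $\mathcal F$ for all problems satisfying A1–A3.
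2) Flat policies scale on $\mathcal F$ for the task-exchange model, in which every task must be served.
3) $\mathcal F$ contains no small-set expanders.

If 3) fails, the worst-case violation of flat policies is $\Omega(T)$, even for feasible task-exchange instances with time-invariant parameters and no regret requirement.

By Theorem 2, controller policies scale on every bounded-degree family. Expansion is thus exactly what makes a controller necessary. In an expander, every small region can export its excess load, so local information cannot reveal which regions ought to accept it.

## VII. CONCLUSION

In bounded-degree networks with a per-slot feasible benchmark, a controller that intervenes only occasionally can protect every node, however large the network is. Scale has a price: for local decisions of unrestricted dimension, the optimal violation exponent is $1/2$ on unit-disk networks, $2/3$ on trees and planar networks, and $3/4$ in general. The controller can be removed precisely when there are no small-set expanders.

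Two quantitative questions remain open. A factor $\sqrt{\ln T}$ separates our general bounds. Also, Theorem 3 needs growing local dimension, so the exponents $2/3$ and $3/4$ may be improvable in fixed dimension, including in the task-exchange model. Theorems 1, 2, and 4 apply to that model as stated.

## APPENDIX

We use the standard bound for projected gradient steps [2]. If $\boldsymbol x_{t+1}=\Pi(\boldsymbol x_t-\boldsymbol d_t/W_t)$ on a convex set of diameter at most one, and $0<W_1\le W_2\le\cdots$, then every $\boldsymbol z$ in the set satisfies

$$\sum_{t=1}^n\langle\boldsymbol d_t,\boldsymbol x_t-\boldsymbol z\rangle\le\frac{W_n}2+\sum_{t=1}^n\frac{\|\boldsymbol d_t\|^2}{2W_t}.\tag{7}$$

### A. Proof of Lemma 1

Let $R$ be the regret sum in (4). By Cauchy–Schwarz and $W_{it}\ge1$,

$$\frac{\|\boldsymbol d_{it}\|^2}{2W_{it}}\le\eta^2+\frac14\sum_{j\in\mathcal N_i}w_{jt}h_{jt}^2\|\nabla_ig_{jt}(\hat{\boldsymbol x}_t)\|^2.$$

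Convexity and $g_{jt}(\boldsymbol x^\star)\le0$ give $h_{jt}\langle\nabla g_{jt}(\hat{\boldsymbol x}_t),\hat{\boldsymbol x}_t-\boldsymbol x^\star\rangle\ge h_{jt}^2$.

Since $\mathcal S$ is closed, every node $j$ with nonzero constraints and $\mathcal N_j\cap\mathcal S\neq\emptyset$ has $\mathcal N_j\subseteq\mathcal S$. Nodes with zero constraints keep priority one. Hence $\sum_{i\in\mathcal S}W_{iT}\le k\sum_{j\in\mathcal S}w_{jT}$. Summing (7) over $i\in\mathcal S$ and using $\sum_i\|\nabla_ig_{jt}\|^2\le1$, we obtain

$$\eta R+\frac14\sum_{j\in\mathcal S}\sum_tw_{jt}h_{jt}^2\le\frac k2\sum_{j\in\mathcal S}w_{jT}+\eta^2|\mathcal S|T.$$

The update gives $w_{jt}-w_{j,t-1}\le w_{jt}h_{jt}^2/(4k)$, so $\frac14\sum_tw_{jt}h_{jt}^2\ge k(w_{jT}-1)$. Therefore,

$$\eta R+\frac k2\sum_{j\in\mathcal S}w_{jT}\le2k|\mathcal S|.$$

This proves the regret bound. Since $R\ge-|\mathcal S|T$, it also gives $\sum_{j\in\mathcal S}w_{jT}\le|\mathcal S|(4+2\sqrt{T/k})\le6|\mathcal S|\sqrt T$. The last claim follows from $\sum_th_{jt}^2=4k\ln w_{jT}$ and Cauchy–Schwarz. ∎

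### B. Proof of Theorem 1

The regret bounds follow from Lemma 1 with $\mathcal S=\mathcal I$, together with concavity for the averaged policy.

*Part 1:* By induction on $t$, the iterate $\hat{\boldsymbol x}_{it}$ is unaffected by constraints of nodes outside $\mathcal B(i,4(t-1))$. Thus $h_{j1},\dots,h_{jT}$ do not change if all constraints outside $\mathcal B(j,4T-2)$ are replaced by zero. After this replacement, $\mathcal B(j,4T)$ is closed, and Lemma 1 applies.

*Part 2:* If $\mathcal N_j$ avoids $\mathcal Z$, it lies in one component of $\mathcal G-\mathcal Z$. Every component is therefore closed in copy $\mathcal Z$, and Lemma 1 bounds the violation of each retained constraint by the second term of (5). The copies that ignore $j$ have total weight at most $k\epsilon$, and their violation at $j$ is at most $\sqrt k\,T$. Convexity of $[g_{jt}]_+$ gives (5).

*Part 3:* We use the decomposition theorem of Klein, Plotkin, and Rao [24], [25]. For each excluded minor there is a constant $C$ such that, for every $\epsilon\in(0,1]$, the graph has a random partition that cuts each link with probability at most $\epsilon$, and in which any two nodes of a part are within $C/\epsilon$ hops in $\mathcal G$. Deleting the endpoints of the cut links shows that the graph is $(\Delta\epsilon,\Delta^{C/\epsilon+1})$-fragile. Take $\epsilon=T^{-1/3}$ in (5). ∎

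### C. Proof of Lemma 2

By (4), at most $I/(\sqrt T\Delta^{r+2})$ nodes ever belong to $\mathcal A_t$. A positive $\alpha_{it}$ requires a distance of at most $r+1$ from such a node. Hence at most $I/\sqrt T$ nodes ever deviate from LTA. Each loses at most $T$ in utility, which proves the regret bound.

For $i\in\mathcal N_j$, we have $|\alpha_{it}-\alpha_{jt}|\le2/r$. On $\mathcal N_j$, the decision $\boldsymbol x_t$ is therefore within $2\sqrt k/r$ of $(1-\alpha_{jt})\hat{\boldsymbol x}_t+\alpha_{jt}\boldsymbol y_t$. Consequently,

$$[g_{jt}(\boldsymbol x_t)]_+\le(1-\alpha_{jt})h_{jt}+[g_{jt}(\boldsymbol y_t)]_++2\sqrt k/r.$$

Let $s\in\{0,\dots,T\}$ be the last index with $w_{js}<6T\Delta^{r+2}$. The first $s$ slots contribute at most $\sqrt{4kT\ln(6T\Delta^{r+2})}$ to $\sum_th_{jt}$. The next $r$ slots contribute at most $r\sqrt k$, and afterward $\alpha_{jt}=1$. The total violation is at most $B+\mathcal O(\sqrt{Tr}+r+T/r)=B+\mathcal O(T^{2/3})$. ∎

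### D. Proof of Theorem 2

The point $\boldsymbol z_b$ exists by A3. Applying (7) within a block, with $W_t=\sqrt m$, gives $\sum_j\rho_{ijb}\theta_{ijb}\le\sqrt m$.

Let $Z_{ib}=\sum_{j\in\mathcal N_i}\exp(\nu\sum_{b'\le b}\theta_{ijb'})$. Since $|\theta_{ijb}|\le m$, Hoeffding's lemma gives $\ln(Z_{ib}/Z_{i,b-1})\le\nu\sqrt m+\nu^2m^2/2$. There are at most $m$ blocks and $Z_{i0}\le k$. Thus, for every $j\in\mathcal N_i$,

$$\sum_b\theta_{ijb}\le m^{3/2}+\frac{\ln k}\nu+\frac{\nu m^3}2=(1+\sqrt{2\ln k})\,m^{3/2}.$$

Since $g^+_{jt}(\boldsymbol z_b)=0$ throughout block $b$, convexity yields

$$\sum_tg^+_{jt}(\boldsymbol y_t)\le\sum_{i\in\mathcal N_j}\sum_b\theta_{ijb}\le k(1+\sqrt{2\ln k})\,m^{3/2}=\mathcal O(T^{3/4}).$$

Lemma 2 completes the proof. ∎

### E. Proof of Theorem 3, Part 1

In both parts we draw a random sequence that is always admissible. A lower bound in expectation then holds for some fixed sequence. The signs $\xi_t\in\{\pm1\}$ are uniform and independent of everything else, each $\mathcal X_i$ is a ball of radius $1/2$ centered at zero, and unspecified constraints are zero.

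*Construction:* Take the complete binary tree of depth $2K-1$ and a uniformly random root-to-leaf path $j_0,\dots,j_{2K-1}$. Node $i$ has coordinates $\phi_{ib}$ for $0\le b<K$ and $u_{it}$ for $t\le T$. Set $\delta=1/(6\sqrt m)$.

Phase $b\in\{0,\dots,K-1\}$ has $m$ slots. Let $\mathcal D_b$ be the descendants of $j_b$ at distances $1,\dots,K$. Let $\bar\phi_{ib}$ be the average of $\phi_{i'b}$ over the children $i'$ of $i$ if they lie in $\mathcal D_b$, and zero otherwise. In slot $t$ of phase $b$, set

$$2g_{j_bt}=K\delta-\bar\phi_{j_bb},\qquad 2g_{it}=\phi_{ib}-\bar\phi_{ib}-\xi_tu_{it}\quad(i\in\mathcal D_b).$$

These functions satisfy A2.

*Violation:* Condition on the policy's seed, on $j_0,\dots,j_b$, and on the earlier signs. Then $\boldsymbol x_t$ is fixed, $\xi_t$ has mean zero, and the path continues uniformly. The flow terms telescope in expectation, so $\mathbb E\sum_lg_{j_lt}(\boldsymbol x_t)=K\delta/2$. Summing over the $Km$ slots and dividing by the $2K$ nodes of the path gives the lower bound $Km\delta/4=K\sqrt m/24$.

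*Feasibility:* Suppose that $i\in\mathcal D_b$ is at distance $l$ from $j_b$ and lies outside the subtree rooted at $j_{b+1}$. Set $\phi_{ib}=2\delta(K+1-l)$, and set $u_{it}=2\delta\xi_t$ for the slots of phase $b$. Set all other coordinates to zero. Every constraint then equals zero. Each node is used in at most one phase, so its squared norm is at most $4\delta^2(K^2+m)\le1/4$. ∎

### F. Proof of Theorem 3, Part 2

*1) Network:* There is an absolute constant $\gamma_0\in(0,1]$ such that, for every even $N\ge4$, some three-regular graph on $N$ nodes has at least $\gamma_0|\mathcal S|$ links leaving each set $\mathcal S$ of at most $N/2$ nodes [26]. Fix such a graph on $\{\pm1\}^K$.

Let $n=\lceil\sqrt{20K}\rceil$. The nodes are the pairs $i=(\boldsymbol a,\boldsymbol\sigma)\in\mathbb Z_{2n}^K\times\{\pm1\}^K$. For each $\boldsymbol a$, they form a copy of the fixed graph, called a *cluster*. In addition, a *bridge* joins $i$ to $i'=(\boldsymbol a+\boldsymbol\sigma,-\boldsymbol\sigma)$. All degrees are four.

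Each link has a flow variable $\phi_b(i,j)=-\phi_b(j,i)$ for every phase $b=1,\dots,K$, stored at one endpoint. Each node also stores $u_{it}$ for $t\le T$.

*2) Constraints:* Define a probability distribution on $\mathbb Z_{2n}$ by $\psi(a)=\frac2n\sin^2(\pi a/n)$ for $1\le a\le n-1$, and $\psi(a)=0$ otherwise. Draw independent uniform shifts $\zeta_1,\dots,\zeta_K\in\mathbb Z_{2n}$, and put

$$\mu_b(\boldsymbol a)=(2n)^{-(K-b+1)}\prod_{s<b}\psi(a_s-\zeta_s),\qquad 1\le b\le K+1.$$

Each $\mu_b$ is a distribution, and $\mathbb E[\mu_{K+1}\mid\zeta_1,\dots,\zeta_{b-1}]=\mu_b$.

Cluster $\boldsymbol a$ is *active* in phase $b$ if $\mu_b(\boldsymbol a)>0$. In each of the $m$ slots of that phase, its nodes receive

$$3g_{it}=\kappa_b(i)\big(\delta-\phi_b(i,i')\big)-\sum_j\phi_b(i,j)-\xi_tu_{it},\qquad\kappa_b(i)=\min\Big\{1,\frac{\mu_b(\boldsymbol a+\boldsymbol\sigma)}{\mu_b(\boldsymbol a)}\Big\}.\tag{8}$$

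The sum runs over the three cluster neighbors of $i$, and $\delta>0$ is chosen below. The gradient of $g_{it}$ has norm at most $\sqrt5/3$.

*3) Violation:* Sum (8) with weights $2^{-K}\mu_b(\boldsymbol a)$. The cluster flows cancel. The bridge flows also cancel, since both ends carry the coefficient $2^{-K}\min\{\mu_b(\boldsymbol a),\mu_b(\boldsymbol a+\boldsymbol\sigma)\}$. The terms containing $\xi_t$ have mean zero.

The product-to-sum formula gives $\sum_a\sqrt{\psi(a)\psi(a+1)}=\cos(\pi/n)$. By Cauchy–Schwarz, for every $\boldsymbol\sigma$,

$$\sum_{\boldsymbol a}\min\{\mu_b(\boldsymbol a),\mu_b(\boldsymbol a+\boldsymbol\sigma)\}\ge\frac12\Big(\sum_{\boldsymbol a}\sqrt{\mu_b(\boldsymbol a)\mu_b(\boldsymbol a+\boldsymbol\sigma)}\Big)^2=\frac12\cos^{2(b-1)}\frac\pi n\ge\frac14,$$

where the last step uses $K\pi^2/n^2\le1/2$. The expected weighted average of the values $g_{it}(\boldsymbol x_t)$ is thus at least $\delta/12$.

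In phase $b$, these values do not depend on $\zeta_b,\dots,\zeta_K$. We may therefore replace the weights $\mu_b$ by $\mu_{K+1}$ inside the expectation. The weights are now the same in all slots, and so

$$\mathbb E\max_i\sum_tg_{it}(\boldsymbol x_t)\ge\delta Km/12.\tag{9}$$

It remains to prove A3 with $\delta$ of order $m^{-1/2}$.

*4) Bridge Flows:* Translations of $\boldsymbol a$ are automorphisms of the network, so assume that all shifts are zero. Let $\tau(\boldsymbol a)$ be the first index $s$ with $a_s\notin\{1,\dots,n-1\}$, or $K+1$ if there is none. The cluster is active in phase $b$ exactly when $b\le\tau(\boldsymbol a)$.

Fix $b$. The bridge at $(\boldsymbol a,\boldsymbol\sigma)$ has midpoint $\boldsymbol q=\boldsymbol a+\boldsymbol\sigma/2$, with coordinates on the circle $\mathbb R/2n\mathbb Z$. For $s\ge b$, define the following.

- $\Lambda_s\in[0,n]$ is the distance from $q_s$ to zero on the circle.
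- $\chi_s=1$ if $q_s\in(0,n)$, and $\chi_s=-1$ otherwise.
- $\tau_s$ is the first index after $s$ at which $\chi$ equals $-1$, or $K+1$ if there is none.
- $\omega_s=1/(\tau_s-b)$ if $\chi_b=\dots=\chi_{s-1}=1$, and $\omega_s=0$ otherwise.

Set

$$F(\boldsymbol a,\boldsymbol\sigma)=\sum_{s=b}^K\sigma_s\Lambda_s\omega_s.$$

Reversing a bridge preserves its midpoint and negates $\boldsymbol\sigma$, so it negates $F$. Let $l$ be the length of the initial run of ones in $\chi_b,\dots,\chi_K$. The first $l$ weights $\omega_s$ equal $1/l$. The next one, if present, is at most $1/(l+1)$, and the others vanish.

Fix an active $\boldsymbol a$ and let $\boldsymbol\sigma$ be uniform. We always have $l\ge\tau(\boldsymbol a)-b$. Checking the two open arcs and the points $a_s\in\{0,n\}$ shows that $\mathbb E_{\sigma_s}[\sigma_s\Lambda_s]=\frac12\mathbb E_{\sigma_s}\chi_s$. Since $\omega_s$ does not depend on $\sigma_s$,

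$$\mathbb E_{\boldsymbol\sigma}F=\frac12\,\mathbb E_{\boldsymbol\sigma}\sum_{s=b}^K\chi_s\omega_s.$$

The sum is at least $1/2$ when $l\ge1$, and at least $-1$ when $l=0$. Hence $\mathbb E_{\boldsymbol\sigma}F\ge1/4$ if $b<\tau(\boldsymbol a)$, and $\mathbb E_{\boldsymbol\sigma}F\ge-1/2$ if $b=\tau(\boldsymbol a)$.

Let $L=\ln(32nK)$, and let $\tilde F$ be $F$ clipped at $\pm4n\sqrt{L/(l+1)}$. It is still antisymmetric, because $l$ depends only on the midpoint.

The variables $\sigma_s\Lambda_s$ are independent, lie in $[-n,n]$, and have means in $[-1/2,1/2]$. By Hoeffding's inequality and a union bound, except with probability $2Ke^{-L}=1/(16n)$, the sum of the first $l'$ of them has absolute value at most $l'/2+n\sqrt{2l'L}$ for every $l'$. On this event, if $l\ge1$,

$$|F|\le\frac12+n\sqrt{\frac{2L}l}+\frac n{l+1}\le4n\sqrt{\frac L{l+1}}.$$

If $l=0$, then $|F|\le n$. So no clipping occurs on this event. Since $|F|\le2n$ always, clipping changes the mean by at most $1/8$, and

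$$\mathbb E_{\boldsymbol\sigma}\tilde F\ge\tfrac18\ \text{ if }b<\tau(\boldsymbol a),\qquad\mathbb E_{\boldsymbol\sigma}\tilde F\ge-\tfrac58\ \text{ if }b=\tau(\boldsymbol a).\tag{10}$$

Put $\phi_b(i,i')=8\delta\tilde F$ on bridges between active clusters, and zero on the other bridges. If only $i$ is in an active cluster, then $\kappa_b(i)=0$, so the value on that bridge does not enter (8). Put $u_{it}=6\delta\xi_t$ for the slots of phase $\tau(\boldsymbol a)$, and zero for all other slots.

*5) Cluster Flows:* In an active cluster, the terms of (8) other than the cluster flows equal

$$E_{\boldsymbol\sigma}=\delta\kappa_b(i)(1-8\tilde F)-6\delta\,\mathbf 1\{b=\tau(\boldsymbol a)\}$$

throughout phase $b$. The factor $\kappa_b(i)$ depends only on $\sigma_1,\dots,\sigma_{b-1}$, whereas $\tilde F$ depends only on $\sigma_b,\dots,\sigma_K$. By independence and (10), the cluster average $\bar E$ is nonpositive. Moreover,

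$$|E_{\boldsymbol\sigma}|\le D_b:=39\,\delta n\sqrt{L/(\tau(\boldsymbol a)-b+1)}.$$

The numbers $E_{\boldsymbol\sigma}-\bar E$ sum to zero. Their sum over one side of a cut is therefore at most $2D_b$ times the size of the smaller side. By expansion and the max-flow min-cut theorem, they are the net outflows of a cluster flow bounded by $2D_b/\gamma_0$ on each link. With this flow, $3g_{it}=\bar E\le0$. Inactive clusters carry no flow.

At a node of cluster $\boldsymbol a$, all four incident flows are bounded by $2D_b/\gamma_0$ for $b\le\tau(\boldsymbol a)$, and vanish in later phases. The squared norm of its decision is at most

$$4\sum_{b\le\tau(\boldsymbol a)}(2D_b/\gamma_0)^2+36\delta^2m=\mathcal O\big(\delta^2(K\ln^2K+m)\big)=\mathcal O(\delta^2m).$$

For $\delta=c_1/\sqrt m$ with a sufficiently small absolute constant $c_1$, this is at most $1/4$. Thus A3 holds, and (9) proves the claim. ∎

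### G. Proof of Corollary 1

The upper bounds are Theorems 1 and 2. For the lower bounds, take $m=\lfloor T/K\rfloor$, so that Theorem 3 gives $\Omega(\sqrt{KT})$. For trees, choose $K=\lfloor T^{1/3}\rfloor$.

For general networks, choose $K=\lfloor\min\{\ln I,\sqrt T\}/\ln T\rfloor$. If $K\ge2$, then $m\ge K\ln^2K$, and the network in Part 2 has at most $T^K\le I$ nodes. Otherwise, use the three-node tree. The resulting bound is within a factor $\mathcal O(\sqrt{\ln T})$ of the stated expression. ∎

### H. Proof of Theorem 4

Statement 1) implies 2). We use the following peeling argument twice. If a set $\mathcal U$ contains no $(\gamma,M)$-expander, repeatedly remove a set that violates the expansion condition in what remains. This partitions $\mathcal U$ into parts of at most $M$ nodes, with at most $\gamma|\mathcal U|$ links between parts.

*1) Statement 3) Implies 1):* The fragmentation step is known [20], [21], and we include a proof for completeness. Fix $\gamma\in(0,1)$, and choose $M$ so that no member of $\mathcal F$ has a $(\gamma,M)$-expander.

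Let $\mu$ be a positive probability vector on the nodes, and let $L=\frac12\ln(1/\gamma)$. Group the values $\ln\mu_i$ into intervals of length $L$, with a uniformly random offset. Delete the lighter endpoint of every link between groups. A link with logarithmic weight gap $d$ is cut with probability at most $d/L$, and its lighter endpoint weighs $e^{-d}$ times the heavier one. Since $de^{-d}\le1/2$, some offset deletes total weight at most $\Delta/(2L)$.

Now peel each group, and delete one endpoint of each link between its parts. Weights within a group differ by a factor of at most $e^L$, so this deletes weight at most $\gamma e^L=\sqrt\gamma$. The remaining components have at most $M$ nodes.

The total deleted weight is at most $\epsilon=\sqrt\gamma+\Delta/\ln(1/\gamma)$. By continuity, this bound can be met for every probability vector $\mu$. The minimax theorem then shows that the network is $(\epsilon,M)$-fragile. Since $\epsilon\to0$ as $\gamma\to0$, the bound (5) is uniformly $o(T)$ when $\gamma$ decreases slowly enough with $T$.

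*2) Selecting an Expander:* Suppose that 3) fails for some $\gamma\le1$. Fix $T$ and $c$. Put $r=\lceil4\Delta/\gamma\rceil$, and take a network with a $(\gamma,M)$-expander $\mathcal H_0$, where $M\ge\max\{r,\Delta^{cT+5}\}$.

Let $\mathcal C\subseteq\mathcal H_0$ be a maximal set whose pairwise distances in the induced graph on $\mathcal H_0$ exceed $2r$. Components of that graph have more than $M$ nodes. Its radius-$r$ balls around $\mathcal C$ are thus disjoint and have more than $r$ nodes each. Hence $|\mathcal C|<\gamma|\mathcal H_0|/(4\Delta)$.

The set $\mathcal U=\mathcal H_0\setminus\mathcal C$ contains a $(\gamma/4,M)$-expander $\mathcal H$. Otherwise, peel $\mathcal U$ and add the expansion inequalities of its parts in $\mathcal H_0$. This gives $\gamma|\mathcal U|\le\gamma|\mathcal U|/2+\Delta|\mathcal C|$, so $|\mathcal U|<|\mathcal H_0|/2$, which contradicts the bound on $|\mathcal C|$. By maximality of $\mathcal C$, each node of $\mathcal H$ is within $2r$ hops of a node outside $\mathcal H$.

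*3) An Overloaded Instance:* Let $\delta=\gamma/(8\Delta)$. Use time-invariant parameters with $p_i=s_i=1$, as follows.

- In $\mathcal H$, set $e^c_i=1$. Outside $\mathcal H$, set $e^c_i=\beta_i=0$.
- On links within $\mathcal H$, set $e^x_{ij}=\varepsilon^{th}_{ij}=0$.
- On all other links, set $e^x_{ij}=1$ and $\varepsilon^{th}_{ij}=1-\delta$.

For every assignment, $v_i=0$ outside $\mathcal H$, and $\sum_{i\in\mathcal H}v_i=\sum_{i\in\mathcal H}\beta_i$.

First take $\beta_i=1$ throughout $\mathcal H$. This instance is infeasible, but any flat policy can be run on it, after extending its local rules arbitrarily where they are undefined. Some $i_0\in\mathcal H$ then has $\mathbb E\sum_tv_{i_0}(\boldsymbol x_t)\ge T$. Along a shortest path from $i_0$ to the outside of $\mathcal H$, the link constraints add up to $v_{i_0}-(1-\delta)$. Some link $(i,j)$ on this path therefore satisfies

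$$\mathbb E\sum_t\big(v_i(\boldsymbol x_t)-v_j(\boldsymbol x_t)-\varepsilon^{th}_{ij}\big)\ge\frac{\delta T}{2r}.\tag{11}$$

*4) An Indistinguishable Feasible Instance:* Because the policy is flat, the left side of (11) depends on the loads only through those in $\mathcal S=\mathcal H\cap\mathcal B(i,cT+4)$. Since $|\mathcal S|\le M$, every $\mathcal S'\subseteq\mathcal S$ satisfies

$$e(\mathcal S',\mathcal H\setminus\mathcal S')/(2\Delta)\ge\delta|\mathcal S'|.$$

By the max-flow min-cut theorem, there is a flow within $\mathcal H$ with net outflow $\delta$ at each node of $\mathcal S$, sinks in $\mathcal H\setminus\mathcal S$, and at most $1/(2\Delta)$ on each link.

Keep the loads in $\mathcal S$ equal to one. Give each node of $\mathcal H\setminus\mathcal S$ the load $1-\delta$ minus its inflow. This load is nonnegative, because the inflow is at most $1/2$. Let the nodes of $\mathcal S$ send their own tasks to their neighbors in the amounts given by the flow, which total at most $1/2$ per node. All other tasks stay local.

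Every node of $\mathcal H$ now spends exactly $1-\delta$, and every other node spends zero. All constraints hold, so this instance is admissible, while (11) is unchanged. After the normalization of Section III-C, $\mathbb E\mathcal V_T=\Omega(\gamma^2T)$. Thus 2) fails, which completes the proof. ∎
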